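\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate,natbib}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\wc}{\rightsquigarrow}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[A sharp moment condition for the regularization path]
{A sharp moment condition for the weak convergence of the ridge path in convex M-estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
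We study the regularization path of an M-estimator based on i.i.d.\ convex
losses, for penalty weights that do not vanish as the sample size $n$ grows.
Near the population path, the mean loss is assumed to be twice continuously
differentiable, and the subgradients to be bounded by a square integrable
variable $L$ (and, in infinite dimension, to be continuous in mean square). For
the ridge penalty this gives a central limit theorem at each fixed weight. We
show that the convergence is functional on compact intervals of positive
weights, in any separable Hilbert space, if
\[
\int_1^\infty\big(\E[L^2;L>r]\big)^{1/2}\,\frac{dr}{r\sqrt{\log r}}<\infty .
\]
No weaker condition on $L$ suffices. For each law of $L\ge1$ that fails the
test, we construct an analytic loss on the plane whose path is not
$\sqrt n$-consistent in sup norm, and for which no other estimator attains this
rate in the minimax sense. When $L=1$, the mean Hessian is bounded by $b$ and
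the weights lie in $[1,2]$, the worst-case risk in sup norm has exact order
$\sqrt{\log(b\wedge n)/n}$ for large $b\wedge n$. In finite dimension, with a
positive-definite mean Hessian, the same test yields an approximation of the
path by a function of a Gaussian field, for every convex penalty and uniformly
along any bounded population path.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $\xi_1,\xi_2,\dots$ be i.i.d.\ observations with law $P$, let $\Phi$ be a
separable real Hilbert space, and let $g(x,\phi)$ be a loss which is integrable
in $x$, and convex and continuous in $\phi\in\Phi$. Write $P_n$ for the
empirical measure, $M_n(\phi)=P_ng(\cdot,\phi)$ and $M(\phi)=Pg(\cdot,\phi)$.
Given a convex penalty $J:\Phi\to[0,\infty)$ and a set of weights
$T\subset[0,\infty)$, the \emph{regularization path} $\hb_n(t)$, $t\in T$, is
obtained by minimizing in $\phi$ the contrast process
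\[
\Lambda_n(\phi,t)=M_n(\phi)+t\,J(\phi).
\]
It estimates the \emph{population path} $\beta(t)$, which minimizes $M+tJ$. We
are interested in the behavior of $\hu_n=\sqrt n(\hb_n-\beta)$ in the sup norm
$\|\cdot\|_T$.

For penalties that vanish at a suitable rate, \citet{KF} found the limit law of
penalized least squares at a single weight. \citet[Theorems~2 and~6]{GR} showed
that this convergence extends to the path. For more general contrasts they need
only consistency and the conditions of \citet{Pol} for the unpenalized
estimator. In this regime the path stays within $O_P(n^{-1/2})$ of one point,
and its limit is driven by one Gaussian vector. \citet[Proposition~2 and
Theorem~7]{GR} also allow a target $\beta(t)$ that moves with $t$. There,
however, they assume that the linear part of the contrast process is controlled
uniformly in $t$.

At a fixed target in $\R^p$, convexity removes the need for any such
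empirical process assumption. By the theorem of \citet{Hab} and \citet{Nie},
square integrable subgradients and a non-singular second derivative of the mean
contrast imply asymptotic normality. See also \citet{HP} and, for constrained
estimators, \citet{Bru}. We ask whether convexity does the same along a path.
It does in dimension one. From dimension two onward an additional condition on
the tail of the subgradients is required, and we determine it exactly.

Fix a jointly measurable subgradient $\Delta(x,\phi)$ of $g(x,\cdot)$ at $\phi$.

\begin{assumption}\label{ass}
The minimizer $\beta(t)$ exists for all $t\in T$, the closure $S$ of $\beta(T)$
is compact, and there is an open set $V\supset S$ such that
\begin{enumerate}[(i)]
\item $\|\Delta(x,\phi)\|\le L(x)$ for all $x$ and all $\phi\in V$, where
$PL^2<\infty$;
\item $M$ is twice continuously differentiable on $V$, where its Hessian has
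operator norm at most $b$;
\item $\phi\mapsto\Delta(\cdot,\phi)$ is continuous in $L^2(P)$ at each point
of $S$.
\end{enumerate}
\end{assumption}

In finite dimension, (i) and (ii) imply the continuity in (iii) at every point
of $V$. Indeed, if $M$ is differentiable at $\phi$, the left and right partial
derivatives of $g(\xi_1,\cdot)$ at $\phi$ agree almost surely, and subgradients
are continuous at a point of differentiability. Note that the loss itself need
not be smooth.

Put $\nu_n=\sqrt n(P_n-P)$ and $W_n(\phi)=\nu_n\Delta(\cdot,\phi)$ for
$\phi\in V$, and let $W$ be the centered Gaussian field with the same covariance
as $W_n$. Writing $P[h;B]=P(h\one_B)$, define
\begin{equation}\label{eq:I}
\I(\tau)=\int_1^\tau\big(P[L^2;r<L\le\tau]\big)^{1/2}\frac{dr}{r\sqrt{\log r}},
\qquad 1\le\tau\le\infty .
\end{equation}
This function depends only on the law of $L$, and it increases to $\I(\infty)$.
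Our first two results concern the \emph{ridge setting}
\[
J(\phi)=\tfrac12\|\phi\|^2,\qquad T=[t_0,t_1],\quad 0<t_0<t_1<\infty .
\]
In this setting we write $H(t)=\nabla^2M(\beta(t))+t\,\mathrm{Id}$ and
$\hu(t)=-H(t)^{-1}W(\beta(t))$.

\begin{theo}\label{th:upper}
In the ridge setting, under Assumption~\ref{ass}, the following hold.
\begin{enumerate}[(a)]
\item The finite-dimensional distributions of $\hu_n$ converge to those of
$\hu$, and $\E\|\hu_n\|_T=O\big(1+\I(\sqrt n)\big)$.
\item If $\I(\infty)<\infty$, then $\hu$ has a continuous version and
$\hu_n\wc\hu$ in $C(T,\Phi)$, where $\wc$ stands for weak convergence.
\end{enumerate}
\end{theo}

The converse comes from a single explicit loss. Let $A\ge1$ be any random
variable with $\E A^2<\infty$. Let $U$ and $\Theta$ be uniform on $[0,1]$ and
$[0,2\pi]$, with $A,U,\Theta$ independent. For $\xi=(A,U,\Theta)$ and
$\phi=(s,z)\in\R^2$, set
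\begin{equation}\label{eq:loss}
g(\xi,\phi)=\frac15\Big[A(s-1)^2+3\log\cosh(Az)
+\tanh(Az)\cos\big(U\sqrt A\,s+\Theta\big)\Big].
\end{equation}
By an estimator we mean a measurable function of the sample with values in
$C(T,\Phi)$. We write $\beta_Q$ for the population path under a law $Q$.

\begin{theo}\label{th:lower}
The loss~\eqref{eq:loss} is analytic and strictly convex in $\phi$, and its
Hessian is bounded by the integrable variable $2A^2$. In the ridge setting it
satisfies Assumption~\ref{ass} with $L=A$. If $\I(\infty)=\infty$, the
following hold.
\begin{enumerate}[(a)]
\item There is $c>0$ such that $\PP\big(\|\hu_n\|_T\ge c\,\I(n^{1/3})\big)\to1$.
In particular $\|\hu_n\|_T\to\infty$ in probability.
\item For all $R>0$, all $\epsilon\in(0,1)$ and all estimators
$\widetilde\beta_n$,
\[
\sup_{Q\,:\,|dQ/dP-1|\le\epsilon}
Q^{\otimes n}\big(\sqrt n\,\|\widetilde\beta_n-\beta_Q\|_T>R\big)\to1 .
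\]
\end{enumerate}
\end{theo}

The example can be placed in any larger space by adding coordinates on which the
loss does not depend. We thus obtain a characterization.

\begin{cor}\label{cor}
Consider the ridge setting with $2\le\dim\Phi\le\infty$, and let $\mu$ be a law
on $[1,\infty)$ with finite second moment. The convergence $\hu_n\wc\hu$ in
$C(T,\Phi)$ holds for all $(g,P)$ satisfying Assumption~\ref{ass} with
$L\sim\mu$ if and only if $\I(\infty)<\infty$.
\end{cor}

For instance, a finite moment of $L^2\log L\,(\log\log L)^\gamma$ on $\{L>e\}$
is sufficient when $\gamma>1$ and is not when $\gamma=1$; see
Section~\ref{sec:rates}.

\begin{remark}
\citet[Proposition~2 and Theorem~7]{GR} split the contrast into a term $G_n$, a
deterministic term and a remainder. For the loss~\eqref{eq:loss}, take
$G_n(\phi,t)=n^{-1/2}\ip{W_n(\beta(t))}{\phi-\beta(t)}$ and take the increment
of $M+tJ$ as the deterministic term. Their conditions on the last two terms hold
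uniformly in $t$, because $\nabla^2M_n\to\nabla^2M$ locally uniformly by the
uniform law of large numbers. Their conditions on $G_n$ hold for each fixed $t$.
Theorem~\ref{th:lower} therefore shows that the uniformity required of $G_n$
cannot be dropped, even for smooth convex losses in the plane.
\end{remark}

Several earlier results are close to ours. \citet{Kat} extends convexity
arguments to argmin processes, under hypotheses on the contrast process that are
uniform in the index. \citet{Kol} proves uniform limit theorems for convex
M-estimators and M-quantiles in $\R^p$, and gives sufficient conditions for the
subgradient process to obey a uniform central limit theorem. In reproducing
kernel Hilbert spaces, \citet{Hable} obtains asymptotic normality for smooth
losses when the weight converges to a positive constant. On the negative side,
\citet{TR} show that the uniform law of large numbers for subdifferentials of
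convex losses holds on the line and fails in the plane. Their example, like
ours, lets the derivative across a segment oscillate along that segment. Here
the gradients of~\eqref{eq:loss} do satisfy the uniform law of large numbers,
and the failure concerns the minimizers at the $\sqrt n$ scale. To our
knowledge, neither the optimal condition on $L$ nor its independence of the
dimension was known. The integral~\eqref{eq:I} has the form of the condition of
\citet{SZ} for random trigonometric series (see also \citealp{MP}). The
loss~\eqref{eq:loss} is designed so that one of its partial derivatives produces
such a series.

Section~\ref{sec:max} contains the two inequalities behind the upper bounds.
Section~\ref{sec:further} gives the exact worst-case rate for bounded
subgradients and treats general convex penalties. Examples follow in
Section~\ref{sec:ex} and final comments in Section~\ref{sec:conc}. The theorems
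are proved in the appendix.

\section{A maximal inequality for subgradients}\label{sec:max}

We use the scales $D_k=2^{2^k}$, $k\ge0$, which satisfy $D_{k+1}=D_k^2$. Set
\[
\sigma_k(\tau)^2=P[L^2;D_k<L\le\tau],\qquad
a_k(\tau)^2=P[L^2;D_k<L\le D_{k+1}\wedge\tau].
\]
The measure $dr/(r\sqrt{\log r})$ gives $[D_k,D_{k+1}]$ a mass proportional to
$2^{k/2}$, and $a_k\le\sigma_k\le\sum_{j\ge k}a_j$. Hence, up to absolute
constants and with $\|\cdot\|_2$ the $L^2(P)$ norm,
\begin{equation}\label{eq:series}
\|L\|_2+\I(\tau)\;\asymp\;\|L\|_2+\sum_{k\ge0}2^{k/2}\sigma_k(\tau)
\;\asymp\;\|L\|_2+\sum_{k\ge0}2^{k/2}a_k(\tau).
\end{equation}

The first lemma transfers the smoothness of $M$ to the subgradients, one
direction at a time.

\begin{lem}\label{lem:incr}
Suppose that Assumption~\ref{ass} holds and that $V$ contains the closed ball
with center $\phi_0$ and radius $2\|\phi_1-\phi_0\|$. Then, for every unit
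vector $v$,
\[
P\big|\ip{\Delta(\cdot,\phi_1)-\Delta(\cdot,\phi_0)}{v}\big|
\le2b\,\|\phi_1-\phi_0\| .
\]
\end{lem}

\begin{proof}
Integrating the subgradient inequality gives $P\Delta(\cdot,\phi)=\nabla M(\phi)$
on $V$. The function
\begin{equation}\label{eq:h}
h(x,\phi)=g(x,\phi)-g(x,\phi_0)-\ip{\Delta(x,\phi_0)}{\phi-\phi_0}
\end{equation}
is non-negative and convex in $\phi$, and
$Ph(\cdot,\phi)\le b\|\phi-\phi_0\|^2/2$ on the ball. Let
$\delta=\|\phi_1-\phi_0\|$. Since $\Delta(x,\phi_1)-\Delta(x,\phi_0)$ is a
subgradient of $h(x,\cdot)$ at $\phi_1$,
\[
\delta\,\big|\ip{\Delta(x,\phi_1)-\Delta(x,\phi_0)}{v}\big|
\le h(x,\phi_1+\delta v)+h(x,\phi_1-\delta v).
\]
By the parallelogram identity, the right-hand side has mean at most
$2b\delta^2$.
\end{proof}

For a $\Phi$-valued function $f$, let
$\varrho(f)=\sup_{\|v\|=1}\|\ip fv\|_2$. If $\|f\|\le2L$ and
$P|\ip fv|\le\eta$ for all unit vectors $v$, then splitting according to
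whether $L\le r$ gives
\begin{equation}\label{eq:weak}
\varrho\big(f\one_{\{L\le\tau\}}\big)^2\le2r\eta+4P[L^2;r<L\le\tau],
\qquad r>0 .
\end{equation}
Ordinary chaining would require a bound on $P\|f\|^2$, which can exceed
$\varrho(f)^2$ by a factor $\dim\Phi$. The next lemma uses only $\varrho$ along
the chain. Its proof adapts to empirical processes the method of \citet{KMR} for
suprema of chaos processes.

\begin{lem}\label{lem:max}
Let $\F$ be a finite set of measurable $\Phi$-valued functions bounded in norm
by $2\tau$, with $0\in\F$. For $1\le k\le m$, let $\mathcal P_k\subset\F^2$
consist of at most $N_k$ pairs $(f,f')$, each with $\varrho(f-f')\le\delta_k$,
where $N_k\ge2$. Suppose that every non-zero $f\in\F$ is the end of a chain
$0=f_0,f_1,\dots,f_m=f$ with $(f_{k-1},f_k)\in\mathcal P_k$. Then, with an
absolute constant $C$,
\[
\E\max_{f\in\F}\|\nu_nf\|\le
C\Big(\E\max_{f\in\F}P_n\|f\|^2\Big)^{1/2}+C\Sigma,\qquad
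\Sigma=\sum_{k=1}^m\Big(\delta_k\sqrt{\log N_k}+\frac{\tau\log N_k}{\sqrt n}\Big).
\]
\end{lem}

\begin{proof}
Let $Y=\max_f\|\nu_nf\|$ and $\bar f=f-Pf$, and let $\nu_n'$ and $Y'$ be built
from an independent sample $(\xi_i')$. We have
\[
\|\nu_nf\|^2=P_n\|\bar f\|^2+\frac1n\sum_{i\ne j}\ip{\bar f(\xi_i)}{\bar f(\xi_j)} .
\]
The sum over $i\ne j$ is four times the average, over $B\subset\{1,\dots,n\}$,
of the sum over $i\in B$, $j\notin B$. For fixed $B$, replacing $\xi_j$ by
$\xi_j'$ in the latter sum does not change its joint law over $f\in\F$. The
result is the conditional expectation of $n\ip{\nu_nf}{\nu_n'f}$ given
$(\xi_i)_{i\in B}$ and $(\xi_j')_{j\notin B}$. Jensen's inequality thus yields
\[
\E Y^2\le4\,\E\max_fP_n\|f\|^2+4\,\E\max_f|\ip{\nu_nf}{\nu_n'f}| .
\]
Along a chain,
\[
\ip{\nu_nf}{\nu_n'f}=\sum_{k=1}^m\Big(\ip{\nu_n(f_k-f_{k-1})}{\nu_n'f_k}
+\ip{\nu_nf_{k-1}}{\nu_n'(f_k-f_{k-1})}\Big).
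\]
Given $(\xi_i')$, the first term of index $k$ equals $\nu_nh$, where $h$ is one
of at most $N_k$ real functions with $\|h\|_2\le\delta_kY'$ and
$\|h\|_\infty\le4\tau Y'$. For at most $N$ real functions, $N\ge2$, Bernstein's
inequality gives
\[
\E\max_h|\nu_nh|\le C\Big(\max_h\|h\|_2\sqrt{\log N}
+\max_h\|h\|_\infty\frac{\log N}{\sqrt n}\Big)
\]
\citep[Lemma~19.33]{vdV}. The second term is handled symmetrically. We obtain
$\E Y^2\le4\,\E\max_fP_n\|f\|^2+C\Sigma\,(\E Y^2)^{1/2}$, and solving this
quadratic inequality proves the lemma.
\end{proof}

\section{Bounded subgradients and general penalties}\label{sec:further}

\subsection{The worst-case rate for bounded subgradients}

When $L$ is bounded, the functional central limit theorem holds for each fixed
model. The error in sup norm is nevertheless not of order $n^{-1/2}$ uniformly
over models, because it depends on the curvature bound $b$. The next result
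gives this dependence.

\begin{theo}\label{th:bounded}
Consider the ridge setting with $T=[1,2]$. Let $\mathcal M(b)$ be the class of
pairs $(g,P)$ satisfying Assumption~\ref{ass} with $L=1$ and constant $b$. There
are absolute constants $c,C>0$ such that the following hold for all $b,n\ge2$.
\begin{enumerate}[(a)]
\item For every $\Phi$ and every $(g,P)\in\mathcal M(b)$,
\[
\sup_{t\in T}\E\|\hu_n(t)\|\le1\qquad\text{and}\qquad
\E\|\hu_n\|_T\le C\sqrt{\log(b\wedge n)} .
\]
\item If $b\wedge n\ge C$, there is a loss $g$ on $\R^2$ such that every
estimator $\widetilde\beta_n$ satisfies
\[
\sup_{P\,:\,(g,P)\in\mathcal M(b)}\sqrt n\;\E_P\|\widetilde\beta_n-\beta_P\|_T
\ge c\sqrt{\log(b\wedge n)} .
\]
\item If $b\wedge n\ge C$, the same lower bound holds for the least absolute
deviation (LAD) loss $|y-\ip{\bx}{\phi}|$, with $\|\bx\|\le1$ and $|y|\le1$, in
dimension $\lfloor(b\wedge n)^{1/12}\rfloor+3$.
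\end{enumerate}
\end{theo}

\subsection{General convex penalties}

Now let $\Phi=\R^p$, and let $J$ and $T$ be arbitrary. Since $J$ may have kinks,
we approximate $\hu_n$ by a process that depends on $n$ through the penalty. Let
$\Psi_n(t,w)$ be the minimizer in $u\in\R^p$ of
\begin{equation}\label{eq:Psi}
\ip wu+\tfrac12\ip u{\nabla^2M(\beta(t))u}+B_n(u,t),
\end{equation}
where
\[
B_n(u,t)=nt\big[J(\beta(t)+n^{-1/2}u)-J(\beta(t))\big]
+\sqrt n\,\ip{\nabla M(\beta(t))}u .
\]
The map $\Psi_n$ is deterministic. We choose $\hb_n(t)$ to be any minimizer of
$\Lambda_n(\cdot,t)$. We set $\hu_n=0$ if one of these minimizers does not exist
or if the resulting path is unbounded. A star denotes outer probability or
expectation, as in \citet{vdVW}.

\begin{theo}\label{th:general}
Let $\Phi=\R^p$. Suppose that Assumption~\ref{ass} holds, that $\nabla^2M$ is
positive-definite on $S$, and that either $p=1$ or $\I(\infty)<\infty$. Then $W$
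has a continuous version on $S$, the exceptional event above has outer
probability tending to zero, and
\[
\sup_{t\in T}\big\|\hu_n(t)-\Psi_n\big(t,W_n(\beta(t))\big)\big\|=o_{P^*}(1).
\]
Moreover, uniformly over $1$-Lipschitz functions
$F:\ell^\infty(T,\R^p)\to[0,1]$,
\[
\E^*F(\hu_n)-\E F\big(\Psi_n(\cdot,W(\beta(\cdot)))\big)\to0 .
\]
\end{theo}

In dimension one, finite variance is thus enough. For $p=2$ the condition on $L$
is again optimal. Indeed, the conclusion implies $\|\hu_n\|_T=O_{P^*}(1)$, while
the mean of the loss~\eqref{eq:loss} has a positive-definite Hessian.

\section{Examples}\label{sec:ex}

\subsection{Moment conditions and exact rates}\label{sec:rates}

The moment $P[L^2\log L\,(\log\log L)^\gamma;L>e]$, $\gamma\ge0$, is finite if
and only if $\sum_k2^kk^\gamma a_k(\infty)^2<\infty$. For $\gamma>1$ this
implies $\I(\infty)<\infty$, by~\eqref{eq:series} and the Cauchy--Schwarz
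inequality. For $\gamma=1$ it does not: take a law with atoms at the points
$D_{k+1}$ such that $2^{k/2}a_k(\infty)=1/(k\log k)$ for large $k$.

Suppose next that $P(L>r)\asymp r^{-2}(\log r)^{-1-\alpha}$ as $r\to\infty$,
with $\alpha>0$. Integration by parts gives
$P[L^2;r<L\le\tau]\le C(\log r)^{-\alpha}$ for large $r$, with a matching lower
bound when $r\le\sqrt\tau$. Both $\I(\sqrt n)$ and $\I(n^{1/3})$ are then of
order
\[
(\log n)^{(1-\alpha)/2}\ \text{ if }\alpha<1,\qquad
\log\log n\ \text{ if }\alpha=1,\qquad 1\ \text{ if }\alpha>1 .
\]
For $\alpha\le1$, Theorems~\ref{th:upper} and~\ref{th:lower} show that this is
the exact worst-case order of $\|\hu_n\|_T$ in the ridge setting.

\subsection{$\ell^2$-penalized LAD in a Hilbert space}

Let $g((\bx,y),\phi)=|y-\ip\bx\phi|$, where $\E|y|<\infty$ and $\bx\in\Phi$ is
square integrable. In kernel median regression, $\bx$ is the feature vector.
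Suppose that the conditional densities $f(\cdot\mid\bx)$ of $y$ are continuous
and uniformly bounded. By dominated convergence, Assumption~\ref{ass} holds in
the ridge setting with $L=\|\bx\|$ and
\[
\nabla^2M(\phi)=2\,\E\big[f(\ip\bx\phi\mid\bx)\,\bx\otimes\bx\big].
\]
The path therefore has a Gaussian functional limit whenever $\|\bx\|$ passes the
integral test, and in particular for every bounded kernel. No further condition
on the spectrum of the kernel is needed.

\subsection{The $\ell^1$ penalty on the half-line}

\citet[Remark~1]{GR} point out that their lasso limit theorem, which is centered
at the true parameter, cannot hold uniformly over all weights. Centering at the
population path removes this obstacle. Let $\Phi=\R^p$ and $J=\|\cdot\|_1$, and
suppose that $M$ has a minimizer $\beta(0)$. Then $J(\beta(t))\le J(\beta(0))$
for all $t$, so $S$ is compact for $T=[0,\infty)$. Under its remaining
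assumptions, Theorem~\ref{th:general} applies on the whole half-line. This
includes the weights at which a coordinate of $\beta(t)$ reaches zero.

\section{Conclusion}\label{sec:conc}

For convex losses with a smooth mean, the passage from one ridge weight to an
interval of weights is governed by the integral~\eqref{eq:I}. The condition is
the same in every dimension from two to infinity, and when it fails, changing
the estimator does not restore the minimax rate $\sqrt n$ in our example. The
necessity in Corollary~\ref{cor} refers to the class of all convex losses with a
given law of $L$; a particular loss, such as least squares, may need less. Two
questions are left open. The bounds $\I(\sqrt n)$ and $\I(n^{1/3})$ agree for
the regular tails of Section~\ref{sec:rates}, but they can differ for lacunary
laws. Penalties other than the ridge are treated here only in finite dimension.

\section*{Appendix: detailed proofs}

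For $n\ge2$, let $m_n$ be the smallest $m$ with $D_m\ge n$. Then
$D_{m_n}\le n^2$ and $\sum_{k\le m_n}\log D_k\le4\log n$. The constants $c,C$
may depend on the model and on $T$, except in the proof of
Theorem~\ref{th:bounded}, where they are absolute.

\begin{proof}[Proof of Theorem~\ref{th:upper}]
\textbf{Step 1: reduction to a grid.}
If a $t$-strongly convex function has a subgradient $v$ at $\phi$, its minimizer
lies within $\|v\|/t$ of $\phi$. Hence
\begin{equation}\label{eq:basic}
\|\hb_n(t)-\phi\|\le t^{-1}\big\|n^{-1/2}W_n(\phi)+\nabla M(\phi)+t\phi\big\|,
\qquad\phi\in V .
\end{equation}
The same fact gives $\|\beta(t)-\beta(t')\|\le|t-t'|\,\|\beta(t')\|/t$, and
likewise for $\hb_n$, which is therefore continuous. Since
$t\beta(t)=-\nabla M(\beta(t))$, we have $\|\beta(t)\|\le PL/t_0$. Thus $\beta$
is Lipschitz with constant $K=PL/t_0^2$. Write
$\Delta_t=\Delta(\cdot,\beta(t))$. Applying Lemma~\ref{lem:incr} along a fine
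subdivision of $[t,t']$ gives
\begin{equation}\label{eq:pathincr}
P|\ip{\Delta_t-\Delta_{t'}}v|\le2bK|t-t'|,\qquad\|v\|=1 .
\end{equation}

Let $|T|=t_1-t_0$. Partition $T$ into $D_k$ intervals of equal length, closed on
the left, and let $\pi_kt$ be the left endpoint of the one containing $t$. These
partitions are nested. Put $t^*=\pi_{m_n}t$ and $X_n(t)=W_n(\beta(t^*))$, and
note that $|t-t^*|\le|T|/n$. Taking $\phi=\beta(t^*)$ in~\eqref{eq:basic} gives
\begin{equation}\label{eq:red}
\|\hu_n\|_T\le t_0^{-1}\|X_n\|_T+2K|T|\,n^{-1/2}.
\end{equation}
Now fix $u\in\Phi$ and take $\phi=\beta(t^*)+n^{-1/2}u$. Since $\nabla^2M$ is
continuous and $S$ is compact, we get, uniformly in $t$,
\begin{equation}\label{eq:redu}
\|\hu_n(t)-u\|\le t_0^{-1}\big\|W_n(\beta(t^*)+n^{-1/2}u)+H(t)u\big\|+o(1).
\end{equation}

\smallskip\noindent\textbf{Step 2: the bound in (a).}
Define
\[
q_n^2=P[L^2;n^{1/4}<L\le\sqrt n],\qquad
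\tau_n=n^{1/4}\vee q_n\sqrt{n/\log n},
\]
and
\[
e_n=\tau_nn^{-1/2}\log n+\sqrt n\,P[L;L>\tau_n].
\]
For large $n$ we have $\tau_n\le\sqrt n$ and
$\sqrt n\,P[L;L>\tau_n]\le\sqrt n\,q_n^2/\tau_n+P[L^2;L>\sqrt n]$. Therefore
$e_n\le2q_n\sqrt{\log n}+o(1)$. Also,
\[
q_n\sqrt{\log n}\le C\int_{n^{1/8}}^{n^{1/4}}
\big(P[L^2;r<L\le\sqrt n]\big)^{1/2}\frac{dr}{r\sqrt{\log r}} .
\]
It follows that $e_n=O(1+\I(\sqrt n))$, and that
\begin{equation}\label{eq:small}
q_n\sqrt{\log n}\to0\quad\text{and}\quad e_n\to0
\qquad\text{if }\I(\infty)<\infty .
\end{equation}
For any finite family of functions with $\|f\|\le2L$,
\begin{equation}\label{eq:tail}
\E\max_f\big\|\nu_n(f\one_{\{L>\tau_n\}})\big\|\le4e_n .
\end{equation}

Let $f_t=\Delta_t\one_{\{L\le\tau_n\}}$. For $k\ge2$ there are at most $D_k$
pairs $(f_{\pi_{k-1}t},f_{\pi_kt})$. By~\eqref{eq:pathincr}, and
by~\eqref{eq:weak} with $r=D_{k-2}$, they satisfy
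\begin{equation}\label{eq:links}
\varrho(f_{\pi_kt}-f_{\pi_{k-1}t})^2\le
4bK|T|/D_{k-2}+4\sigma_{k-2}(\sqrt n)^2 .
\end{equation}
Apply Lemma~\ref{lem:max} to the chains $0,f_{\pi_1t},\dots,f_{t^*}$, with
$\delta_1=\|L\|_2$ and $N_k=D_k$, and bound $P_n\|f_t\|^2$ by $P_nL^2$. Together
with~\eqref{eq:series} and~\eqref{eq:tail}, this gives
$\E\|X_n\|_T=O(1+\I(\sqrt n))$. The bound in (a) follows from~\eqref{eq:red}.

\smallskip\noindent\textbf{Step 3: convergence of $X_n$.}
In this step and the next, assume $\I(\infty)<\infty$. For families of at most
$n^2+1$ functions with $\|f\|\le2L$, we have
\begin{equation}\label{eq:diag}
\E\max_fP_n\|f\|^2\le\max_fP\|f\|^2+o(1).
\end{equation}
Indeed, on $\{L\le n^{1/8}\}$ Hoeffding's inequality bounds the expected maximal
deviation by $Cn^{-1/4}\sqrt{\log n}$, and the complement contributes at most
$4P[L^2;L>n^{1/8}]$.

Fix $j\ge1$ and apply Lemma~\ref{lem:max} to the family
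$\{f_{t^*}-f_{\pi_jt}:t\in T\}$, with the chains $f_{\pi_kt}-f_{\pi_jt}$,
$j\le k\le m_n$. The chains lie in the family because the partitions are nested.
By \eqref{eq:small}--\eqref{eq:diag},
\begin{multline*}
\limsup_n\E\|X_n-X_n\circ\pi_j\|_T\\
\le C\sup_{|t-t'|\le|T|/D_j}\big(P\|\Delta_t-\Delta_{t'}\|^2\big)^{1/2}
+C\sum_{k>j}2^{k/2}\big(D_{k-2}^{-1/2}+\sigma_{k-2}(\infty)\big)=:\eta_j .
\end{multline*}
Assumption~\ref{ass}(iii) and~\eqref{eq:series} show that $\eta_j\to0$.

Let $\mathcal D$ be the closure, in sup norm, of the $\Phi$-valued step
functions on our partitions. It is a separable Banach space containing
$C(T,\Phi)$. Put $X=W\circ\beta$. The central limit theorem in Hilbert space
gives $X_n\circ\pi_j\wc X\circ\pi_j$ in $\mathcal D$ for each $j$. It also gives
$\E\|X\circ\pi_k-X\circ\pi_j\|_T\le\eta_j$ for $k>j$. So $X\circ\pi_j$ converges
in mean in $\mathcal D$, and by Assumption~\ref{ass}(iii) its limit is a version
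of $X$. Letting $n\to\infty$ and then $j\to\infty$, we get $X_n\wc X$. Since
$H(\cdot)^{-1}$ is continuous, $v_n:=-H(\cdot)^{-1}X_n\wc\hu$ in $\mathcal D$.

\smallskip\noindent\textbf{Step 4: linearization.}
Fix $u\in\Phi$ and consider the functions
\[
\big(\Delta(\cdot,\beta(t^*)+n^{-1/2}u)-\Delta_{t^*}\big)\one_{\{L\le\tau_n\}},
\qquad t\in T ,
\]
of which there are at most $n^2$. By Lemma~\ref{lem:incr} and~\eqref{eq:weak}
with $r=n^{1/4}$, they satisfy $\varrho^2\le4b\|u\|n^{-1/4}+4q_n^2$ for large
$n$. This is $o(1/\log n)$ by~\eqref{eq:small}. Their $L^2(P)$ norms tend to
zero uniformly, by Assumption~\ref{ass}(iii) and the compactness of $S$.
Lemma~\ref{lem:max} with chains of one link, together
with~\eqref{eq:tail} and~\eqref{eq:diag}, gives
$\E\sup_t\|W_n(\beta(t^*)+n^{-1/2}u)-X_n(t)\|\to0$. Hence~\eqref{eq:redu}
becomes
\begin{equation}\label{eq:lin}
\|\hu_n(t)-u\|\le t_0^{-1}(b+t_1)\,\|v_n(t)-u\|+o_P(1),
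\qquad\text{uniformly in }t .
\end{equation}
The sequence $(v_n)$ is tight in $\mathcal D$, and each element of $\mathcal D$
has a totally bounded range. So for each $\epsilon>0$ there is a finite subset
of $\Phi$ which, with probability at least $1-\epsilon$, has a point within
$\epsilon$ of $v_n(t)$ for every $t$. Applying~\eqref{eq:lin} to the points of
this set gives $\|\hu_n-v_n\|_T\le C\epsilon+o_P(1)$ on that event. Thus
$\hu_n\wc\hu$ in $\mathcal D$. As $\hu_n$ belongs to the closed subspace
$C(T,\Phi)$, so does $\hu$ almost surely. This proves (b).

\smallskip\noindent\textbf{Step 5: finite-dimensional distributions.}
We drop the assumption $\I(\infty)<\infty$ and fix $t$. For each $u$,
Assumption~\ref{ass}(iii) gives
$\E\|W_n(\beta(t)+n^{-1/2}u)-W_n(\beta(t))\|^2\to0$. By~\eqref{eq:basic},
inequality~\eqref{eq:lin} then holds at this $t$, with
$-H(t)^{-1}W_n(\beta(t))$ in place of $v_n(t)$. This sequence is tight in
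$\Phi$, so the last argument of Step~4 yields
$\hu_n(t)=-H(t)^{-1}W_n(\beta(t))+o_P(1)$. The central limit theorem in Hilbert
space completes the proof of (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
\textbf{Step 1: the model.}
Write $\omega=U\sqrt A$, $\kappa=\cosh(Az)^{-2}\in(0,1]$ and
$\chi=\tanh(Az)\cos(\omega s+\Theta)\in(-1,1)$. Then
\[
5\,\partial_s^2g=2A-\omega^2\chi,\qquad
5\,\partial_z^2g=A^2\kappa\,(3-2\chi),\qquad
5\,|\partial_s\partial_zg|\le A^{3/2}\kappa .
\]
The first quantity lies in $(A,3A)$ and the second in $(A^2\kappa,5A^2\kappa)$.
Their product exceeds $A^3\kappa\ge A^3\kappa^2$, so the Hessian is
positive-definite. Its trace is at most $2A^2$. By dominated convergence $M$ is
twice continuously differentiable with a bounded Hessian. Averaging over
$\Theta$ gives
\[
5M(s,z)=(s-1)^2\,\E A+3\,\E\log\cosh(Az),
\]
and therefore
\[
\beta(t)=(s(t),0),\qquad s(t)=\frac{2\,\E A}{2\,\E A+5t} .
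\]
On $V=(0,1)\times\R$ we have $5|\partial_sg|\le3A$ and $5|\partial_zg|\le4A$, so
$\|\nabla g\|\le A$. Thus Assumption~\ref{ass} holds with $L=A$.

Define
\[
Z_n(s)=n^{-1/2}\sum_{i=1}^nA_i\cos(\omega_is+\Theta_i),
\]
so that $\partial_z\Lambda_n(\beta(t),t)=Z_n(s(t))/(5\sqrt n)$. The gradient of
$\Lambda_n(\cdot,t)$ vanishes at $\hb_n(t)$ and is Lipschitz with constant
$2P_nA^2+t_1$. Hence
\begin{equation}\label{eq:scorelow}
|Z_n(s(t))|\le5(2P_nA^2+t_1)\,\|\hu_n(t)\|,\qquad t\in T .
\end{equation}

\smallskip\noindent\textbf{Step 2: a Gaussian lower bound.}
For $1\le\tau\le\infty$, let $Z_n^\tau$ be the part of $Z_n$ made of the terms
with $A_i\le\tau$. Let $Z^\tau$ be the centered Gaussian process with the same
covariance. Since $\sin(x)/x\le1/2$ for $x\ge2$, we have, for
$|s-s'|=\delta>0$,
\begin{equation}\label{eq:incrlow}
\E\big(Z^\tau(s)-Z^\tau(s')\big)^2
=\E\Big[A^2\Big(1-\frac{\sin(\sqrt A\,\delta)}{\sqrt A\,\delta}\Big);A\le\tau\Big]
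\ge\frac12\,\E\big[A^2;4\delta^{-2}\le A\le\tau\big].
\end{equation}
Write $s(T)=[s_0,s_0+\ell]$ and choose $k_0\ge2$ with $D_{k_0}\ge2/\ell$. For
$m\ge k_0$, let $I_m$ be the set of points
\[
s_{\mathbf i}=s_0+\ell\sum_{k=k_0}^m\frac{2i_k}{D_k},\qquad
i_k\in\{0,\dots,D_{k-1}/2-1\}.
\]
It has at most $D_m$ elements. Since $2i_k/D_k\le1/D_{k-1}-1/D_k$, it is
contained in $s(T)$. For the same reason, two points whose indices first differ
at level $k$ are at distance at least $\ell/D_k\ge2/D_k^2$. For such points the
right-hand side of~\eqref{eq:incrlow} is at least $\sigma_{k+2}(\tau)^2/2$.

Compare $Z^\tau$ with the process
\[
G_{\mathbf i}=\frac12\sum_{k=k_0}^ma_{k+2}(\tau)\,\zeta_{i_{k_0},\dots,i_k},
\]
where the $\zeta$'s are independent standard normal variables. If $\mathbf i$
and $\mathbf i'$ first differ at level $k$, then
$\E(G_{\mathbf i}-G_{\mathbf i'})^2\le\sigma_{k+2}(\tau)^2/2$. By the
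Sudakov--Fernique inequality, the expected maximum of a centered Gaussian vector
is non-decreasing in the variances of its increments. We bound
$\max_{\mathbf i}G_{\mathbf i}$ from below by choosing
$i_{k_0},i_{k_0+1},\dots$ in turn so as to maximize each term. At level $k$ this
is a maximum of $D_{k-1}/2$ independent normal variables. Therefore
\begin{equation}\label{eq:gausslow}
\E\max_{I_m}Z^\tau\ge\E\max_{\mathbf i}G_{\mathbf i}
\ge c\sum_{k=k_0}^m2^{k/2}a_{k+2}(\tau).
\end{equation}

\smallskip\noindent\textbf{Step 3: proof of (a).}
Take $m=m_n$ and $\tau=n^{1/3}$. Then $a_k(\tau)=0$ for $k\ge m$, so
by~\eqref{eq:series} the bound~\eqref{eq:gausslow} is at least
$c\,\I(n^{1/3})-C$. To pass to $Z_n^\tau$ we use Lindeberg's method with a
smoothed maximum, as in \citet{Cha}. The function
$F(x)=\lambda^{-1}\log\sum_{s\in I_m}e^{\lambda x_s}$ satisfies
$0\le F(x)-\max_sx_s\le2\lambda^{-1}\log n$. Its third derivative in a direction
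$h$ is at most $6\lambda^2\|h\|_\infty^3$ in absolute value. Replace the $n$
summands of $Z_n^\tau$ one at a time by independent copies of $n^{-1/2}Z^\tau$.
Since $\E[A^3;A\le\tau]\le\tau\,\E A^2$ and
$\E\max_{I_m}|Z^\tau|^3\le C(\log n)^{3/2}$, Taylor's formula gives
\[
\Big|\E\max_{I_m}Z_n^\tau-\E\max_{I_m}Z^\tau\Big|
\le\frac{2\log n}\lambda+C\lambda^2\,\frac{\tau+(\log n)^{3/2}}{\sqrt n}.
\]
This tends to zero for $\lambda=n^{1/20}$. Averaging over the phases $\Theta_i$
for which $A_i>\tau$ shows, by Jensen's inequality, that
$\E\max_{I_m}Z_n\ge\E\max_{I_m}Z_n^\tau$. Hence
\[
\E\max_{I_m}Z_n\ge c\,\I(n^{1/3})-C\to\infty .
\]
Replacing $\xi_i$ by an independent copy changes $\max_{I_m}Z_n$ by at most
$(A_i+A_i')/\sqrt n$. By the Efron--Stein inequality, the variance of this
maximum is at most $2\,\E A^2$. Chebyshev's inequality, the law of large numbers
for $P_nA^2$ and~\eqref{eq:scorelow} now give (a).

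\smallskip\noindent\textbf{Step 4: proof of (b).}
Fix $m\ge k_0$. Let $\psi(Q)$ be the vector of second coordinates of
$\beta_Q(t)$, over the finitely many $t$ with $s(t)\in I_m$. For a bounded
function $h$ with $Ph=0$, apply the implicit function theorem to the equation
$P[(1+\theta h)\nabla g(\cdot,\phi)]+t\phi=0$. It shows that
$\theta\mapsto\psi((1+\theta h)P)$ has derivative $P(h\dot\psi)$ at $0$, where
\[
\dot\psi_t=-\frac{A\cos(\omega s(t)+\Theta)}{3\,\E A^2+5t}.
\]
The local asymptotic minimax theorem \citep[Theorem~25.21]{vdV} applies, with
the bounded centered functions as tangent space and with the subconvex loss
$\one_{\{\|\cdot\|_\infty>R\}}$. It bounds from below the supremum, over finite
sets of functions $h$, of the lower limit of the largest risk under the laws
$(1+n^{-1/2}h)P$. The bound is the expected loss of a centered Gaussian vector
with the covariance of $\dot\psi$. These laws satisfy $|dQ/dP-1|\le\epsilon$ for
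large $n$. So the lower limit of the supremum in (b) is at least
\[
\PP\Big(\max_{I_m}Z^\infty>R\,(3\,\E A^2+5t_1)\Big).
\]
As $m\to\infty$, the mean of this maximum tends to infinity
by~\eqref{eq:gausslow} and~\eqref{eq:series}. Its variance is at most $\E A^2$
by the Gaussian Poincar\'e inequality. The probability therefore tends to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bounded}]
\textbf{Step 1: proof of (a).}
The first bound is~\eqref{eq:basic} with $\phi=\beta(t)$, since
$\E\|W_n(\phi)\|^2\le1$. For the second, we repeat Step~2 of the proof of
Theorem~\ref{th:upper} with $\tau=K=|T|=1$ and no truncation.
By~\eqref{eq:pathincr} and~\eqref{eq:weak} with $r=1$, we may take
$\delta_k^2=4\min(1,b/D_{k-1})$. Lemma~\ref{lem:max} and~\eqref{eq:red} give
\[
\E\|\hu_n\|_T\le C+C\sum_{k=2}^{m_n}2^{k/2}\min\big(1,\sqrt{b/D_{k-1}}\big).
\]
The terms with $D_{k-2}\le b$ add up to at most $C\sqrt{\log(b\wedge n)}$. Each
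other term is at most $2^{k/2}D_{k-2}^{-1/2}$, which is summable.

\smallskip\noindent\textbf{Step 2: reduction of (b) and (c) to testing.}
Let $N=\lfloor(b\wedge n)^{1/12}\rfloor$, which we may assume large, and let
$\theta=\sqrt{\log N/(4n)}$. For $0\le i\le N$, let $\mu_i$ be the law of a
vector $\varepsilon\in\{-1,1\}^N$ with independent coordinates and
$\E\varepsilon_j=\theta\one_{\{i=j\}}$. In each construction below, an
observation is a function of $\varepsilon\sim\mu_i$ and of independent variables
whose law does not depend on $i$. Call its law $P_{(i)}$. We shall find
$\rho\ge cN^{-5}$ and weights $t^{(1)},\dots,t^{(N)}\in[1,2]$ with the following
properties.
\begin{itemize}
\item The loss is $1$-Lipschitz, and $M$ is twice continuously differentiable
with $\|\nabla^2M\|\le C/\rho$.
\item If $\theta\le\rho$, the last coordinate of $\beta_{P_{(i)}}(t^{(j)})$ is
zero for $i\ne j$ and is at most $-\theta/8$ for $i=j$.
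\end{itemize}
For large $N$ we have $C/\rho\le b$ and $\theta\le\rho$. The models then belong
to $\mathcal M(b)$, and the paths $\beta_{P_{(i)}}$, $1\le i\le N$, are
$\theta/8$-separated in sup norm. The Kullback--Leibler divergence of
$P_{(i)}^{\otimes n}$ from $P_{(0)}^{\otimes n}$ is at most
$n\theta^2=(\log N)/4$. By Fano's inequality, any test between the $N$ laws has
a maximal error probability of at least
$1-((\log N)/4+\log2)/\log N\ge1/4$. Hence every estimator has risk at least
$\theta/64$ under one of them, which is the required bound.

\smallskip\noindent\textbf{Step 3: the planar construction.}
Let $s_j=1/3+j/(6N)$, $t^{(j)}=(1-s_j)/s_j\in[1,2]$ and $\rho=1/(288N^2)$.
Define
\[
g_0(\varepsilon,(s,z))=\max_{1\le j\le N}
\tfrac12\big[(s-1)^2-(s-s_j)^2+\varepsilon_jz\big].
\]
The $j$th term is affine, with gradient $(s_j-1,\varepsilon_j/2)$ of norm less
than one. At $(s_j,0)$ it exceeds all other terms by at least
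$1/(72N^2)=4\rho$. So it equals $g_0$ on the ball of radius $2\rho$ around this
point. Let $g$ be the convolution of $g_0$ with a fixed smooth probability
density, rescaled to be supported in the ball of radius $\rho$. Then $g$ is
convex and $1$-Lipschitz, its Hessian is bounded by $C/\rho$, and its gradient
is $(s_j-1,\varepsilon_j/2)$ within distance $\rho$ of $(s_j,0)$. If
$\theta\le\rho$, the first-order condition gives
$\beta(t^{(j)})=\big(s_j,-\E\varepsilon_j/(2t^{(j)})\big)$. This proves (b).

\smallskip\noindent\textbf{Step 4: the LAD construction.}
Write $\phi=(\psi,z)$ with $\psi=(\psi_0,\dots,\psi_{N+1})$, and set
\[
d=N+2,\quad w_k=\frac12+\frac k{2(N+1)},\quad
\gamma=\frac1{4d(N+1)},\quad\eta=\frac\gamma{16N},\quad\rho=\frac{\eta\gamma}8 .
\]
Let $t^{(j)}=1/w_j$. The linear form
$\ell_\varepsilon(\psi)=\sum_{k=1}^N\varepsilon_k(2\psi_k-\psi_{k-1}-\psi_{k+1})$
is bounded by $4\sqrt N\|\psi\|$ and by $4N\|\psi\|_\infty$. Let $\zeta$ have
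the triangular density on $[-\rho,\rho]$. An observation is of one of the
following two types, each with probability $1/2$:
\begin{enumerate}[(1)]
\item $\ip\bx\phi=\psi_k$ and $y=w_k/(2d)+\zeta$, with $k$ uniform on
$\{0,\dots,N+1\}$;
\item $\ip\bx\phi=(z+\eta\,\ell_\varepsilon(\psi))/2$ and $y=\zeta$.
\end{enumerate}
Then $\|\bx\|\le1$, $|y|\le1$, and $M$ has a continuous Hessian bounded by
$2/\rho$.

First keep only the contribution of type (1) to $M$. Coordinate $k$ of the ridge
path at $t^{(j)}$ then minimizes
\[
\frac1{2d}\,\E\Big|\psi_k-\frac{w_k}{2d}-\zeta\Big|+\frac{t^{(j)}}2\psi_k^2 .
\]
With $p_k=(w_k\wedge w_j)/(2d)$, the derivative of this function is negative at
$p_k-\rho$ and positive at $p_k+\rho$. So the minimizer lies within $\rho$ of
$p_k$. The contribution of type (2) has a $\psi$-gradient of norm at most
$\eta\sqrt N$. By strong convexity, restoring it moves the $\psi$-part of the
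minimizer by at most $\eta\sqrt N$. Let $\psi^{(j)}$ be the $\psi$-part of
$\beta(t^{(j)})$. Since $2p_k-p_{k-1}-p_{k+1}=\gamma\one_{\{k=j\}}$, we have,
for every $\varepsilon$,
\[
|\ell_\varepsilon(\psi^{(j)})-\gamma\varepsilon_j|\le4N\rho+4N\eta\le\gamma/2 .
\]
Thus $\varepsilon_j\,\eta\,\ell_\varepsilon(\psi^{(j)})\ge4\rho$. At
$\phi=(\psi^{(j)},z)$ with $|z|\le\rho$, the sign of $\ip\bx\phi-y$ for an
observation of type (2) is therefore $\varepsilon_j$, and
$\partial_zM(\phi)=\E\varepsilon_j/4$. If $\theta\le\rho$, it follows that the
last coordinate of $\beta(t^{(j)})$ is $-\E\varepsilon_j/(4t^{(j)})$. This
proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
\textbf{Step 1: convergence of $W_n$.}
Let $S'\subset V$ be a finite union of closed balls whose interior contains $S$.
By the theorem of \citet{Oss}, a class of functions is Donsker if
$\int_0^1\sqrt{\log N_{[\,]}(\epsilon)}\,d\epsilon<\infty$, where $N_{[\,]}$
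denotes its $L^2(P)$ bracketing numbers \citep[Theorem~19.5]{vdV}. We check this
condition for each coordinate of $\{\Delta(\cdot,\phi):\phi\in S'\}$.

Suppose that $\I(\infty)<\infty$. Let $\phi_0\in S'$, let $\delta$ be small, and
let $h$ be as in~\eqref{eq:h}. The ball with center $\phi_0$ and radius $2\delta$
lies in the convex hull of the points $\phi_0\pm2\sqrt p\,\delta\,\mathbf e_i$,
where $(\mathbf e_i)$ is the canonical basis. So, for
$\|\phi-\phi_0\|\le\delta$, the subgradient inequality for $h$ gives
\[
\|\Delta(x,\phi)-\Delta(x,\phi_0)\|\le\Omega(x):=2L(x)\wedge
\delta^{-1}\sum_{i,\pm}h\big(x,\phi_0\pm2\sqrt p\,\delta\,\mathbf e_i\big),
\]
and $P\Omega\le4p^2b\,\delta$. Taking $\delta=1/D_{k+1}$ and splitting according
to whether $L\le D_k$, we get
\[
P\Omega^2\le\epsilon_k^2:=8p^2b/D_k+4\sigma_k(\infty)^2 .
\]
Hence $N_{[\,]}(2\epsilon_k)\le CD_{k+1}^p$ for large $k$. The bracketing
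integral is then at most $C+C\sum_k2^{k/2}\epsilon_k$, which is finite
by~\eqref{eq:series}.

Suppose instead that $p=1$. Then $\Delta(x,\cdot)$ is non-decreasing. For
$\phi<\phi'$ in $V$, the bracket $[\Delta(\cdot,\phi),\Delta(\cdot,\phi')]$ has
squared size at most $v(\phi')-v(\phi)$, where
$v(\phi)=2P[L\,\Delta(\cdot,\phi)]$. The function $v$ is continuous, bounded and
non-decreasing, so $N_{[\,]}(\epsilon)=O(\epsilon^{-2})$.

In both cases $W_n\wc W$ in $\ell^\infty(S',\R^p)$. Since
$\phi\mapsto\Delta(\cdot,\phi)$ is continuous in $L^2(P)$ on $S'$, the limit has
continuous paths and $(W_n)$ is asymptotically equicontinuous for the Euclidean
distance.

\smallskip\noindent\textbf{Step 2: comparison of the minimizers.}
Let
\[
\mathbb L_n(u,t)=n\big[\Lambda_n(\beta(t)+n^{-1/2}u,t)-\Lambda_n(\beta(t),t)\big],
\]
and let $\mathbb Q_n(u,t)$ be the function~\eqref{eq:Psi} with
$w=W_n(\beta(t))$. Integrating subgradients along a segment and expanding $M$ to
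second order, we get, uniformly in $t\in T$ and in $u$ in a bounded set,
\begin{equation}\label{eq:LQ}
\mathbb L_n(u,t)-\mathbb Q_n(u,t)
=\int_0^1\ip{W_n(\beta(t)+\theta n^{-1/2}u)-W_n(\beta(t))}u\,d\theta+o(1)
=o_{P^*}(1).
\end{equation}
The penalty terms cancel exactly in this difference.

Let $a>0$ be the smallest eigenvalue of $\nabla^2M$ on $S$. The function
$B_n(\cdot,t)$ is convex and vanishes at $0$. It is non-negative because
$-\nabla M(\beta(t))$ is a subgradient of $tJ$ at $\beta(t)$. Hence
\eqref{eq:Psi} is $a$-strongly convex, $\Psi_n(t,0)=0$, and $\Psi_n(t,\cdot)$ is
$a^{-1}$-Lipschitz. In particular, the minimizers
$u_n(t)=\Psi_n(t,W_n(\beta(t)))$ of $\mathbb Q_n(\cdot,t)$ satisfy
$\|u_n\|_T=O_{P^*}(1)$.

We finish with the convexity argument of \citet{HP}. Fix $\delta>0$. On the
sphere of radius $\delta$ around $u_n(t)$, the function $\mathbb Q_n(\cdot,t)$
exceeds its minimum by at least $a\delta^2/2$. By~\eqref{eq:LQ}, with inner
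probability tending to one and for all $t$ simultaneously,
$\mathbb L_n(\cdot,t)$ is strictly larger on this sphere than at its center.
Being convex, it then has minimizers, all of which lie inside the sphere. This
proves the assertion on the exceptional event and gives
$\|\hu_n-u_n\|_T=o_{P^*}(1)$.

Finally, the maps $w\mapsto\Psi_n(\cdot,w(\beta(\cdot)))$ from
$\ell^\infty(S,\R^p)$ to $\ell^\infty(T,\R^p)$ are $a^{-1}$-Lipschitz for every
$n$. Weak convergence to a separable limit is uniform over functions with a
common bound and a common Lipschitz constant \citep[Section~1.12]{vdVW}. The
last assertion of the theorem therefore follows from Step~1.
\end{proof}

\end{document}
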